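\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}[1]{\mathbb{I}_{\{#1\}}}
\newcommand{\TV}{d_{\mathrm{TV}}}

\title{A Short Proof of a Convergence Bound for the\\
Two-Server Join-the-Shortest-Queue System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Join-the-Shortest-Queue (JSQ) is a basic load balancing rule whose
time-dependent behavior is hard to compute. For two identical exponential
servers and Poisson arrivals with traffic intensity $\rho<1$, Ma and Maguluri
bounded the total variation distance to the steady state at time $t$ by an
explicit multiple of $1/t$. We give a short, self-contained proof of their
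theorem, including its refined light-traffic constant. The main step is an
explicit drift function that bounds the mean time to empty the system. The proof
also gives a better constant. For a fixed service rate and initial state, it is
of order $(1-\rho)^{-2}$ as $\rho\to1$, in place of $(1-\rho)^{-3}$.
\end{abstract}

\noindent\textbf{Keywords:} Join-the-Shortest-Queue; Transient Analysis; Drift
Function; Coupling

\section{Introduction}

A dispatcher that feeds several servers must decide where each job goes. The
Join-the-Shortest-Queue (JSQ) rule chooses a server holding the fewest jobs, and
it has long been known to have optimality properties for identical exponential
servers~\cite{Winston}. Its performance is usually described in steady state.
To use such a description over a finite horizon, one needs to know how quickly
the system forgets its initial state.

Ma and Maguluri~\cite[Theorem 1]{MM} gave an explicit bound for two identical
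exponential servers with Poisson arrivals. At every traffic intensity $\rho<1$,
the total variation distance to the steady state is at most $C_1^K/t$, with the
constant recalled in Section~\ref{sec:result}. The purpose of this paper is to
prove that theorem more simply.

\subsection{Main contribution}

As in~\cite{MM}, the central quantity is the mean time to empty the system. The
proof in~\cite{MM} first dominates this time by a sum of independent busy
periods. It then bounds the mean busy period in two ways: through Turner's
comparison of JSQ with random routing~\cite{Turner} and a mean return time
formula, and through a recursion between two hitting times. Finally, it uses a
bound on the stationary mean from the generating function analysis of Dester,
Fricker and Tibi~\cite{DFT}.

We replace the whole hitting time analysis by an explicit drift function, given
by one formula for $\rho\le1/2$ and another for $\rho>1/2$, and checked on three
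kinds of states. For the stationary mean, an elementary estimate suffices,
because stationarity saves a factor of two in Markov's inequality. Thus we need
neither~\cite{Turner} nor~\cite{DFT}, and we assume only textbook facts about
Markov chains. For a fixed service rate and initial state, the resulting
constant is smaller than $C_1^K$ by a factor of order $1-\rho$ as $\rho\to1$.

Sections~\ref{sec:related} and~\ref{sec:notation} cover earlier work and
notation. Section~\ref{sec:model} gives the model and the theorem,
Section~\ref{sec:proof} contains the proof, and Section~\ref{sec:conclusion}
concludes.

\subsection{Related work}\label{sec:related}

The closest work is~\cite{MM}, which contains the only earlier proof of the
theorem that we know. From it we keep the monotone coupling and the plan of
applying Markov's inequality to the emptying time. We reprove what we use.
Combining monotonicity with a drift condition away from the minimal state is the
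general method of Lund, Meyn and Tweedie~\cite{LMT}. Ma and Maguluri mention
that method as a route to exponential rates, but note that they lack a suitable
drift function. We need only the weaker, additive drift condition that goes back
to Foster~\cite{Foster}.

Describing the state by the shorter queue and the difference of the queues goes
back to Kingman~\cite{Kingman}. Geometric weights in these coordinates appear in
the compensation method~\cite{AWZ}, and Tibi~\cite{Tibi} uses exponential
martingales to study overflow times. The weight $(2\rho)^{-\min\{q_1,q_2\}}$ in
our drift function was suggested by the generating function identities
of~\cite{DFT}. We have not seen the drift function itself elsewhere. The
quadratic drift computation in Lemma~\ref{lem:mean} is standard; see, for
example,~\cite{ES}. The factor of two in Lemma~\ref{lem:coupling} comes from the
classical fact that the waiting time for the next visit of a stationary process
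to a set has a convex tail.

\subsection{Notation}\label{sec:notation}

Vectors in $\Z_+^2$ are ordered componentwise, and $0$ denotes the origin. For a
state $q=(q_1,q_2)$ we write
\[
m=\min\{q_1,q_2\},\qquad d=|q_1-q_2|,\qquad |q|=q_1+q_2=2m+d.
\]
A subscript on $\PP$ or $\E$ specifies the initial state or distribution, and
$\I{\cdot}$ is an indicator. The total variation distance is
$\TV(\nu,\nu')=\sup_B|\nu(B)-\nu'(B)|$.

\section{Model and results}\label{sec:model}

\subsection{Model}

There are two servers, each with an unlimited buffer and independent exponential
service times of rate $\mu$. Jobs arrive in a Poisson stream of rate $\lambda$
and join the shorter queue, with ties going to queue~1. We assume
$\rho=\lambda/(2\mu)<1$. An arrival, and a potential service at queue 1 or 2,
change the state by the respective maps
\begin{gather*}
A(q)=\bigl(q_1+\I{q_1\le q_2},\;q_2+\I{q_1>q_2}\bigr),\\
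D_1(q)=\bigl((q_1-1)^+,\,q_2\bigr),\qquad D_2(q)=\bigl(q_1,\,(q_2-1)^+\bigr).
\end{gather*}
The queue length process $q(t)$ is the Markov chain on $\Z_+^2$ with generator
\[
Gf(q)=\lambda\bigl[f(A(q))-f(q)\bigr]+\mu\sum_{i=1}^2\bigl[f(D_i(q))-f(q)\bigr].
\]
Let $\PP_x^t$ be the law of $q(t)$ when $q(0)=x$, and let $\pi$ be the
stationary distribution. Existence and uniqueness of $\pi$ are classical. They
also follow from Lemma~\ref{lem:hitting} below, which shows, without using
$\pi$, that the origin is reached in finite mean time from every state.

\subsection{Main result}\label{sec:result}

The constants of~\cite[Theorem 1]{MM} are
\[
C_1=\frac{2-\rho}{2\mu(1-\rho)^3}\Bigl(|x|(1-\rho)+\rho(2-\rho)\Bigr)
\qquad\text{and}\qquad C_1^K=K(\rho)\,C_1,
\]
where
\[
K(\rho)=\begin{cases}
\min\Bigl\{1,\ \dfrac{2+2\rho}{1-2\rho^2}\cdot\dfrac{(1-\rho)^2}{2-\rho}\Bigr\},
 &\rho<1/\sqrt2,\\[2mm]
1,&\rho\ge1/\sqrt2.
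\end{cases}
\]

\begin{theorem}\label{thm:main}
For the system above with $\rho<1$, put
\[
\kappa(\rho)=\begin{cases}
\dfrac{1+\rho}{1-2\rho^2},&\rho\le1/2,\\[3mm]
\dfrac{3}{2(1-\rho)},&\rho>1/2.
\end{cases}
\]
Then, for every $x\in\Z_+^2$ and every $t>0$,
\begin{equation}\label{eq:main}
\TV(\PP_x^t,\pi)\le\frac{\kappa(\rho)}{\mu t}\Bigl(|x|+\frac{\rho}{1-\rho}\Bigr).
\end{equation}
In particular, $\TV(\PP_x^t,\pi)\le C_1^K/t\le C_1/t$.
\end{theorem}

The last sentence is the full statement of~\cite[Theorem 1]{MM}.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The process $q(t/\mu)$ is a JSQ system with service rate $1$ and the same $\rho$
and $\pi$. We therefore assume from now on that
\[
\mu=1,\qquad\lambda=2\rho.
\]
Let $\tau=\inf\{t\ge0:q(t)=0\}$ be the emptying time.

We use Dynkin's formula in the following form. If $f\ge0$ grows at most
polynomially and $\sigma$ is a bounded stopping time, then
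\begin{equation}\label{eq:dynkin}
\E_x\int_0^\sigma(-Gf)(q(s))\,ds=f(x)-\E_xf(q(\sigma))\le f(x).
\end{equation}
All terms are integrable, since the jump rates are bounded and $|q(s)|$ is at
most $|x|$ plus the Poisson number of arrivals up to time $s$.

\subsection{Reduction to three lemmas}

The following lemmas are proved in Sections~\ref{sec:l1}--\ref{sec:l3}.

\begin{lemma}\label{lem:coupling}
For all $x$ and $t>0$, we have
$\TV(\PP_x^t,\pi)\le\frac1t\bigl(\E_x\tau+\frac12\E_\pi\tau\bigr)$.
\end{lemma}

\begin{lemma}\label{lem:hitting}
For all $x$, we have $\E_x\tau\le\kappa(\rho)\,|x|$.
\end{lemma}

\begin{lemma}\label{lem:mean}
The stationary mean satisfies $\E_\pi|q|\le2\rho/(1-\rho)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:hitting} and~\ref{lem:mean} give
$\frac12\E_\pi\tau\le\kappa(\rho)\rho/(1-\rho)$. Hence \eqref{eq:main} follows
from Lemmas~\ref{lem:coupling} and~\ref{lem:hitting}.

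To compare constants, let $a=\frac{2-\rho}{2(1-\rho)^2}$ and
$b=\frac{1+\rho}{1-2\rho^2}$, with $b=\infty$ when $\rho\ge1/\sqrt2$. Then
\[
C_1^K=\min\{a,b\}\Bigl(|x|+\frac{\rho(2-\rho)}{1-\rho}\Bigr)\le C_1,
\]
so it suffices to show that $\kappa(\rho)\le\min\{a,b\}$. For $\rho<1/\sqrt2$,
\[
a-b=\frac{\rho(1-2\rho)}{2(1-\rho)^2(1-2\rho^2)}.
\]
If $\rho\le1/2$, this gives $\kappa(\rho)=b\le a$. If $\rho>1/2$, then $a\le b$,
and $\kappa(\rho)\le a$ because $3(1-\rho)\le2-\rho$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:coupling}}\label{sec:l1}

The maps $D_1$ and $D_2$ preserve the componentwise order. So does $A$, because
\[
A(q)=\bigl(\max\{q_1,\min\{q_1,q_2\}+1\},\ \max\{q_2,\min\{q_1,q_2+1\}\}\bigr).
\]
Start three copies of the chain from $0$, from $x$, and from an independent
sample of $\pi$. Apply $A,D_1,D_2$ to all three at the points of three
independent Poisson processes of rates $\lambda,1,1$. The copy started from $0$
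stays below the other two. Once either of those empties, it therefore agrees
with the copy started from $0$ forever. The coupling inequality gives
\begin{equation}\label{eq:coupling}
\TV(\PP_x^t,\pi)\le\PP_x(\tau>t)+\PP_\pi(\tau>t).
\end{equation}
The first term is at most $\E_x\tau/t$ by Markov's inequality.

For the second term, note that $g(u)=\PP_\pi(\tau>u)$ is the probability that
the stationary chain avoids $0$ during any given closed interval of length $u$.
For $0\le s\le t$, let $B$ and $B'$ be the events that it avoids $0$ during
$[0,t]$ and during $[s,s+t]$. On $B\cap B'$ it avoids $0$ during $[0,t+s]$, and
on $B\cup B'$ it does so during $[s,t]$. Thus
\[
2g(t)=\PP_\pi(B\cap B')+\PP_\pi(B\cup B')\le g(t+s)+g(t-s).
\]
Integrating over $s\in[0,t]$ gives
$2t\,g(t)\le\int_0^{2t}g(u)\,du\le\E_\pi\tau$. \qed

\subsection{Proof of Lemma~\ref{lem:hitting}}\label{sec:l2}

It suffices to find a function $V$ and a number $\delta>0$ such that
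\begin{equation}\label{eq:goal}
0\le V(q)\le\delta\,\kappa(\rho)\,|q|\ \text{ for all }q,
\qquad GV(q)\le-\delta\ \text{ for }q\ne0.
\end{equation}
Indeed, \eqref{eq:dynkin} with $\sigma=\min\{\tau,t\}$ then gives
$\E_x\min\{\tau,t\}\le\kappa(\rho)|x|$, and we let $t\to\infty$.

There are three kinds of nonzero states. The table lists their transitions in
the coordinates $(m,d)$, and the drifts of $|q|$ and of $M=\max\{q_1,q_2\}=m+d$.
Arrivals have rate $\lambda$, and each listed service has rate $1$.
\[
\begin{array}{l|c|c|c|c}
\text{state}&\text{arrival}&\text{services}&G|q|&GM\\\hline
\text{axis: }m=0,\ d\ge1&(1,d-1)&(0,d-1)&\lambda-1&-1\\
\text{interior: }m\ge1,\ d\ge1&(m+1,d-1)&(m,d-1),\ (m-1,d+1)&\lambda-2&-1\\
\text{diagonal: }m\ge1,\ d=0&(m,1)&(m-1,1),\ (m-1,1)&\lambda-2&\lambda
\end{array}
\]

\paragraph{Case $\rho\le1/2$.}
Take $V=(1+\lambda)|q|+M$, so that $0\le V\le2(1+\rho)|q|$. By the table, $GV$
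equals $\lambda^2-2$ on the axes and on the diagonal, and is smaller in the
interior. So \eqref{eq:goal} holds with $\delta=2-\lambda^2=2(1-2\rho^2)$.

\paragraph{Case $\rho>1/2$.}
Now $1<\lambda<2$, and $|q|$ drifts upward on the axes. We offset this with a
term that equals $d$ on the axes and flattens as the shorter queue grows. Let
$c=3\rho/(\lambda-1)$ and
\[
H=c+\lambda^{-m}(d-c),\qquad V=\rho|q|+H+(\lambda-1)\I{q\ne0}.
\]
Since $0\le1-\lambda^{-m}\le m(1-\lambda^{-1})$ and $c(1-\lambda^{-1})=\frac32$,
\[
0\le H=\lambda^{-m}d+c(1-\lambda^{-m})\le d+\tfrac32m\le|q|.
\]
Hence $0\le V\le(\rho+\lambda)|q|=3\rho|q|$.

We compute the drift of $H$ from the table, listing the transitions in the same
order and using $(\lambda-1)c=3\rho$:
\begin{align*}
\text{axis:}&& GH&=\bigl[-1-(\lambda-1)(d-c)\bigr]-1=3\rho-2-(\lambda-1)d,\\
\text{interior:}&& \lambda^mGH&=\bigl[-1-(\lambda-1)(d-c)\bigr]-1
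   +\bigl[\lambda+(\lambda-1)(d-c)\bigr]=\lambda-2,\\
\text{diagonal:}&& \lambda^mGH&=\lambda+2\bigl[\lambda-(\lambda-1)c\bigr]=0.
\end{align*}
At a nonzero state, the drift of $\I{q\ne0}$ is $-1$ if $|q|=1$ and is $0$
otherwise. In the interior and on the diagonal we therefore have
$GV\le\rho(\lambda-2)=-2\rho(1-\rho)$. On the axes, $d+\I{d=1}\ge2$, so
\begin{align*}
GV&=\rho(\lambda-1)+3\rho-2-(\lambda-1)\bigl(d+\I{d=1}\bigr)\\
&\le\rho(2\rho-1)+3\rho-2-2(2\rho-1)=-2\rho(1-\rho).
\end{align*}
So \eqref{eq:goal} holds with $\delta=2\rho(1-\rho)$, for which
$\delta\,\kappa(\rho)=3\rho$. \qed

\subsection{Proof of Lemma~\ref{lem:mean}}\label{sec:l3}

Let $U(q)=\frac12\sum_{i=1}^2q_i(q_i+1)$. An arrival raises $U$ by $m+1$, and a
potential service at queue $i$ lowers it by $q_i$. Since $2m\le|q|$,
\[
GU=2\rho(m+1)-|q|\le2\rho-(1-\rho)|q|.
\]
Applying \eqref{eq:dynkin} with $x=0$ and $\sigma=t$ gives
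\[
\frac1t\int_0^t\E_0|q(s)|\,ds\le\frac{2\rho}{1-\rho}.
\]
By Lemma~\ref{lem:hitting}, $\tau$ is almost surely finite from every state, so
$\PP_0^s\to\pi$ by \eqref{eq:coupling}. Fatou's lemma gives
$\liminf_{s\to\infty}\E_0|q(s)|\ge\E_\pi|q|$. Letting $t\to\infty$ in the last
display proves the lemma. \qed

\section{Conclusion and future work}\label{sec:conclusion}

For two identical exponential servers with Poisson arrivals and $\rho<1$, the
bound of Ma and Maguluri follows, with a smaller constant, from monotonicity and
direct computations with the generator. We have not addressed the exponential
convergence rate that they anticipate. Another natural question is whether the
drift function of Section~\ref{sec:l2} has an equally explicit counterpart for
three or more servers, or for unequal service rates.

\end{document}
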